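# Faster Dynamic Programming for Convex Clustering in Low Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batagelj, Korenjak-Černe, and Klavžar solve a clustering problem on $n$ ordered units in time $O(kn^3)$ whenever it has a convex solution, by computing a best partition into $k$ intervals. For an arbitrary ordering, the best worst-case bound known to us for this computation is $O(kn^2)$, even for real units and the Ward criterion. For real units in any order we reduce it to $O(kn\log^2 n)$ for the Ward criterion and to $O(kn\log^3 n)$ for absolute deviations. Both bounds come from an algorithm for dissimilarities that are convex functions of a real representative. It needs neither pyramidality nor the Monge inequality. For the Ward criterion in fixed dimension $D$ we obtain $kn^{2-2/\lfloor (D+5)/2\rfloor}$ up to logarithmic factors. In unbounded dimension the weighted problem is at least as hard as Orthogonal Vectors. All algorithms are exact, and arithmetic operations have unit cost.

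**Key Words.** Convex clustering, Dynamic programming, Ordering constraint, Ward criterion, Segmentation, Lower envelope.

## 1. Introduction

This paper builds on the work of Batagelj, Korenjak-Černe, and Klavžar [2] and, for Lemma 1, on that of Rigaill [17]. The result of [2] has two parts: for several criteria a pyramidal dissimilarity admits a convex optimal clustering, and any problem with a convex solution can be solved in time $O(kn^3)$. We improve the second part, in particular for the standard criterion of [2], the Ward criterion. The ordering is arbitrary, so the units may be observations listed by time.

We use the following notation:

- $E=\{X_1\prec\dots\prec X_n\}$ is the ordered set of units, $n\ge2$.
- $w(X)>0$ is the weight of the unit $X$.
- $(i,j]=\{X_{i+1},\dots,X_j\}$, for $0\le i<j\le n$, is an interval.
- $P_k$ is the set of partitions of $E$ into $k$ clusters.
- $K_k\subseteq P_k$ is the set of *convex* clusterings, whose clusters are intervals.
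- $P(\mathbf C)=\sum_{C\in\mathbf C}p(C)$ is the criterion function, with cluster error $p(C)\ge0$.

The problem $(\Phi,P)$ asks for a minimum of $P$ over $\Phi$. The algorithm of [2] solves $(K_k,P)$, and so do ours. If $(P_k,P)$ has a convex solution, this solves $(P_k,P)$ too. We also treat the *penalized problem*: minimize $P(\mathbf C)+\lambda\operatorname{card}(\mathbf C)$ over convex clusterings of any size.

Dynamic programming for $(K_k,P)$ goes back to Fisher [8] and Bellman [3]. With tabulated sums it takes time $O(kn^2)$ [12], [16], and $O(n^2)$ for the penalized problem [11]. For real units and the Ward criterion these problems are also known as least-squares segmentation, change-point detection, and V-optimal histogram construction. Earlier accelerations are of three kinds.

*Monge methods* require the cluster errors to satisfy the Monge inequality. It holds for sorted real units [9], [21] and for single-crossing dissimilarities [7], and then $O(n\log n)$ evaluations of $p$ suffice [6]. It fails for general orderings. For the sequence $0,1,0$ with the Ward error it would read $\frac12+\frac12\le\frac23+0$.

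*Pruning methods* [13]–[15], [17] are exact and often fast, but their worst-case bounds remain quadratic in $n$.

*Approximation schemes* [10] are fast but not exact.

To our knowledge, no exact algorithm with a subquadratic worst-case dependence on $n$ was known for arbitrary orderings, even for real units and the Ward criterion. Theorems 1–3 give such algorithms. In one dimension they rest on the observation that adding a convex function never removes a point from a lower convex hull. If time is run backwards, the hull only loses pieces, and each loss can be predicted by bisection.

## 2. Criterion Functions

For a dissimilarity $d\ge0$ and a set $F$ of representatives, the cluster errors of [2] are

$$
\begin{aligned}
S&:\quad p(C)=\sum_{X,Y\in C}w(X)w(Y)d(X,Y),\\
\bar S&:\quad p(C)=\frac1{w(C)}\sum_{X,Y\in C}w(X)w(Y)d(X,Y),\\
M&:\quad p(C)=\max_{X,Y\in C}d(X,Y),\\
R&:\quad p(C)=\min_{L\in F}\sum_{X\in C}w(X)d(X,L).
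\end{aligned}
$$

Summing over the clusters gives the criteria $SS$, $S\bar S$, $SM$, and $SR$. The *Ward criterion* is $SR$ for units in $\mathbb R^D$, with $F=\mathbb R^D$ and $d(X,L)=\|X-L\|^2$. We call $d$ *pyramidal* for the ordering if $X\preceq Y\preceq Z$ implies $d(X,Z)\ge\max(d(X,Y),d(Y,Z))$.

Write $p(i,j)$ for the error of $(i,j]$. A *step* of dynamic programming computes

$$
g(j)=\min_{i_0\le i<j}\bigl(f(i)+p(i,j)\bigr),\qquad i_0<j\le n, \tag{1}
$$

together with minimizing indices. Here $f(i_0)$ is given, and the real number $f(j)$ is available once $g(j)$ is known.

Let $P^*[j,s]$ be the least error of a partition of $(0,j]$ into $s$ intervals. Then $P^*[j,1]=p(0,j)$, and a step with $i_0=s-1$ and $f=P^*[\,\cdot\,,s-1]$ yields $g=P^*[\,\cdot\,,s]$. Thus $k-1$ steps and backtracking solve $(K_k,P)$. The penalized problem needs one step, with $i_0=0$, $f(0)=0$, and $f(j)=g(j)+\lambda$.

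We say that $d$ is *convex in the representative* if

- $F\subset\mathbb R$ is a compact interval or a finite set, and
- for every unit $X$, the function $d(X,\cdot)$ is the restriction to $F$ of a continuous convex function on $[\min F,\max F]$.

The units may be arbitrary objects, and the condition does not involve their ordering. Examples are $d(X,L)=\varphi(|X-L|)$ with $\varphi$ convex and increasing.

In Sections 3 and 4 we assume this condition and use the error $R$. Put

$$
q_{ij}(L)=\sum_{t=i+1}^{j}w(X_t)d(X_t,L),\qquad Q_j=q_{0j},\qquad Q_0=0 .
$$

Then $q_{ij}=Q_j-Q_i$ is convex and $p(i,j)=\min_F q_{ij}$. An *arc* is a function $z+q_{ij}$, with $z$ constant, restricted to a nonempty set $F\cap[u,v]$. We use three *elementary operations*:

- **E1.** Find the minimum of an arc.
- **E2.** Find the least and the greatest element of $\{L\in F:q_{ij}(L)\le z\}$, or report that this set is empty.
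- **E3.** Given three arcs whose domains follow each other from left to right, decide whether some nonvertical line through a point of the middle graph passes strictly below the other two graphs.

Theorem 2 implements these operations with ordinary arithmetic.

## 3. Envelopes and Visible Pieces

Let $I$ be a set of consecutive indices on which $f$ is known, and define

$$
A_I(L)=\min_{i\in I}\bigl(f(i)-Q_i(L)\bigr).
$$

The *owner* of $L\in F$ is the least index attaining this minimum. A *run* is a maximal set of points with the same owner that is the intersection of $F$ with an interval. The *envelope* of $I$ is the ordered list of runs with their owners. A run is stored by its endpoints, marked as included or excluded.

Viewing the recurrence as a function of the representative is the idea of functional pruning [13], [17], and the count in the next lemma is due to Rigaill [17]. We include a proof that covers ties.

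**LEMMA 1.** *The envelope of $I$ has at most $2|I|-1$ runs. If $I$ is split into an initial part $I_1$ and a final part $I_2$, its envelope can be computed from theirs with $O(|I|)$ operations E2 and $O(|I|)$ further time.*

PROOF. For $i<i'$, the inequality $f(i)-Q_i(L)\le f(i')-Q_{i'}(L)$ holds exactly on

$$
N(i,i')=\{L\in F: q_{ii'}(L)\le f(i')-f(i)\}.
$$

By convexity this set is the intersection of $F$ with a closed interval. It contains every point owned by $i$ and no point owned by $i'$. Hence no point owned by $i'$ lies between two points owned by $i$.

Take an increasing sequence of points in which neighbors have different owners, and write down the word of their owners. Its least letter occurs only once. Delete this letter and, if its two neighbors are equal, delete one of them as well. The new word again has no equal neighbors and no letter between two copies of a smaller one. By induction on the number of different letters, the original word has length at most $2|I|-1$. This bounds the number of runs.

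Overlaying the envelopes of $I_1$ and $I_2$ gives $O(|I|)$ cells, each with fixed owners $i\in I_1$ and $i'\in I_2$. Within such a cell the owner for $I$ is $i$ on $N(i,i')$ and $i'$ elsewhere. One operation E2 per cell, followed by joining neighbors with equal owners, gives the envelope of $I$. □

Now let $J$ be a set of consecutive indices, all greater than those of $I$. We call its elements *times*. For $j\in J$ put $V_j=A_I+Q_j$. Exchanging two minima gives

$$
\min_{L\in F}V_j(L)=\min_{i\in I}\bigl(f(i)+p(i,j)\bigr). \tag{2}
$$

A *system of pieces* is a sequence $G_1,\dots,G_r$ of nonempty sets of the form $F\cap[u,v]$ such that $\max G_a\le\min G_{a+1}$ and each $G_a$ lies in the closure of a specified run. Let $o(a)$ be the owner of that run. The closures of all runs form such a system. By continuity,

$$
V_j=f(o(a))+q_{o(a)j}\quad\text{on }G_a ,
$$

so $V_j$ is an arc on every piece. Denote its minimum on $G_a$ by $v_j(a)$. The pieces themselves do not depend on $j$.

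For $a<b<c$, we call $b$ *visible between $a$ and $c$ at time $j$* if there are $L\in G_b$ and $\sigma\in\mathbb R$ with

$$
V_j(L')>V_j(L)+\sigma(L'-L)\qquad\text{for all }L'\in G_a\cup G_c . \tag{3}
$$

Otherwise $b$ is *hidden*. One operation E3 decides which case holds.

**LEMMA 2.** *If $b$ is visible between $a$ and $c$ at time $j$, then it is visible between them at every time $j'>j$.*

PROOF. Let $L$ and $\sigma$ satisfy (3). The inequality is strict, so $L\notin G_a\cup G_c$. Therefore $\max G_a<L<\min G_c$, and $L$ is an interior point of $[\min F,\max F]$. The convex function $q_{jj'}$ thus has a subgradient $\tau$ at $L$:

$$
q_{jj'}(L')\ge q_{jj'}(L)+\tau(L'-L)\qquad\text{for all }L'\in F.
$$

Add this to (3). Since $V_{j'}=V_j+q_{jj'}$, we obtain (3) at time $j'$ with slope $\sigma+\tau$. □

**LEMMA 3.** *Let $a<b<c$ and $j\in J$.*

(a) *If $b$ is hidden between $a$ and $c$ at time $j$, then $v_j(b)\ge\min(v_j(a),v_j(c))$.*

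(b) *If it is visible, then $v_j(b)<\max(v_j(a),v_j(c))$.*

PROOF. (a) Otherwise a minimizer of $V_j$ on $G_b$ would satisfy (3) with $\sigma=0$.

(b) Let $L$ and $\sigma$ satisfy (3). If $\sigma\ge0$, take for $L'$ a minimizer of $V_j$ on $G_c$. As $L'\ge L$, we get $v_j(c)>V_j(L)\ge v_j(b)$. If $\sigma<0$, a minimizer on $G_a$ gives $v_j(a)>v_j(b)$ in the same way. □

## 4. Dynamic Programming and Clustering

We first evaluate (2) for all times together. The algorithm watches triples of neighbors and schedules their failures. This bookkeeping is borrowed from kinetic data structures [1] and from the elimination of vertices in farthest-point Voronoi constructions [18].

**LEMMA 4.** *Given a system of $r=O(n)$ pieces, we can find for every $j\in J$ a piece minimizing $v_j$, using in total $O((r+|J|)\log n)$ operations E1 and E3 and as much further time.*

PROOF. We keep a list $\Lambda$ of surviving pieces, stored both as a doubly linked list and as a balanced search tree. A *triple* consists of three consecutive members of $\Lambda$. Each time has a bucket, initially empty.

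The procedure `schedule((a,b,c), j)` finds the greatest time $j'\le j$ at which $b$ is hidden between $a$ and $c$, and puts $(a,b,c)$ into bucket $j'$. If there is no such time, it does nothing. By Lemma 2 the times at which $b$ is hidden form an initial part of $J$. Bisection therefore finds $j'$ with $O(\log n)$ operations E3.

```
Λ := (1, 2, ..., r);
for every triple t of Λ do schedule(t, max J);
for j := max J downto min J do begin
  while bucket[j] is not empty do begin
    take an entry (a, b, c) out of bucket[j];
    if (a, b, c) is still a triple of Λ then begin
      delete b from Λ;
      for every new triple t of Λ do schedule(t, j)
    end
  end;
  best[j] := the first a in Λ that is last or has v_j(a) ≤ v_j(next(a))
end;
```

A piece deleted at time $j$ is hidden between its current neighbors at every time $j'\le j$. By Lemma 3(a), its deletion does not change the minimum of $v_{j'}$ over $\Lambda$ for any such $j'$. Hence, when `best[j]` is chosen, $\Lambda$ contains a piece that minimizes $v_j$ over all pieces.

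We claim that at this moment the middle of every triple is visible at time $j$. Suppose that the middle of $(a,b,c)$ is hidden. This triple was scheduled at some time $j_1\ge j$. It has been a triple ever since, because nothing is inserted into $\Lambda$. It was put into a bucket $j'$ with $j\le j'\le j_1$. That bucket has been emptied, so $b$ has been deleted, a contradiction.

By Lemma 3(b), for every triple the inequality $v_j(a)\le v_j(b)$ now implies $v_j(b)<v_j(c)$. Thus the condition defining `best[j]` fails on an initial part of $\Lambda$ and holds on the rest. The first member satisfying it minimizes $v_j$, and the search tree finds it with $O(\log n)$ operations E1.

There are fewer than $r$ initial triples and fewer than $r$ deletions, and each deletion creates at most two triples. So there are fewer than $3r$ calls of `schedule`, and the bound follows. □

We combine Lemma 4 with the usual halving of a decomposable search problem [4].

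**THEOREM 1.** *Let $d$ be convex in the representative, and let the ordering of the units be arbitrary. Then $(K_k,SR)$ can be solved deterministically with $O(kn\log^2n)$ elementary operations and as much further time. Only $O(kn\log n)$ of the operations are of type E2. For the penalized problem the same bounds hold without the factor $k$.*

*In particular, for such $d$ the problem $(P_k,SR)$ is solved within these bounds whenever it has a convex solution.*

PROOF. The values $p(0,j)$ cost $n$ operations E1. It remains to carry out one step (1). Set all $g(j)$ to $\infty$ and call the following function on $\{i_0,\dots,n\}$.

```
function solve(B): envelope;
begin
  if B = {i} then begin
    obtain f(i); solve := the single run F with owner i
  end else begin
    split B into a first half I and a second half J;
    e1 := solve(I);
    update(I, J);
    e2 := solve(J);
    solve := merge(e1, e2)
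  end
end;
```

Here `merge` is the procedure of Lemma 1. The procedure `update(I,J)` replaces each $g(j)$, $j\in J$, by the value (2) if that is smaller, and records a minimizing index. To do so it applies Lemma 4 to the closures of the runs of `e1`. If $a$ is the piece returned for $j$ and $i=o(a)$, then

$$
\min_F V_j\le f(i)+p(i,j)\le v_j(a)=\min_F V_j ,
$$

so $i$ attains the minimum in (2).

Every pair $i<j$ is separated into $i\in I$ and $j\in J$ by exactly one call, and its update precedes the call on $\{j\}$. Hence $g(j)$ is correct by the time $f(j)$ is requested.

Apart from its recursive calls, a call on $B$ uses $O(|B|)$ operations E2. It uses $O(|B|\log n)$ other operations and time. There are $O(\log n)$ levels of recursion, and the sets on each level are disjoint. Summing gives the bounds for one step, and the theorem follows from Section 2. □

**THEOREM 2.** *For arbitrary positive weights and an arbitrary ordering, $(K_k,SR)$ can be solved deterministically:*

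(a) *in time $O(kn\log^2n)$ for real units and the Ward criterion;*

(b) *with $O(kn\log^2n\log^2m)$ evaluations of sums $q_{ij}(L)$ and as much further time, if $F$ is a sorted set of $m\ge2$ real numbers and $d$ is convex in the representative;*

(c) *in time $O(kn\log^3n)$ for real units, $F=\mathbb R$, and $d(X,L)=|X-L|$.*

*For the penalized problem the same bounds hold without the factor $k$. Time counts additions, subtractions, multiplications, divisions, and comparisons.*

PROOF. (a) Every weighted mean lies between the least and the greatest value of a unit, so we may take this interval for $F$. Tabulate

$$
W_j=\sum_{t\le j}w(X_t),\qquad Y_j=\sum_{t\le j}w(X_t)X_t,\qquad Z_j=\sum_{t\le j}w(X_t)\|X_t\|^2 .
$$

Then $q_{ij}(L)=(W_j-W_i)L^2-2(Y_j-Y_i)L+Z_j-Z_i$, and

$$
p(i,j)=Z_j-Z_i-\frac{\|Y_j-Y_i\|^2}{W_j-W_i}. \tag{4}
$$

An endpoint of a run is either an endpoint of $F$, or the smaller or larger root of an equation $q_{ii'}(L)=f(i')-f(i)$. We store it by this description.

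The algorithm makes four kinds of decisions involving these endpoints: the emptiness test in E2, the comparison of two endpoints, the comparison of the minima of two arcs, and E3. Each is an instance of one of finitely many first-order formulas over the reals. Its parameters are the endpoints of $F$ and a bounded number of values of $W$, $Y$, $Z$, and $f$.

By Tarski's theorem [19], each such formula is equivalent to a fixed Boolean combination of polynomial inequalities in its parameters. Every decision therefore takes constant time. The values of $g$ are computed as $f(i)+p(i,j)$ from (4), so no root is ever evaluated. Now apply Theorem 1.

(b) A convex function on consecutive points of $F$ is minimized by bisection on the sign of its successive differences. This gives E1 with $O(\log m)$ evaluations. Two further bisections, one on each side of a minimizer, give E2.

In E3 the domains are disjoint, since $F$ is finite, and the three graphs are the vertex sets of convex polygonal chains. Let $\ell$ be the line that touches the first and the third chain from below. The middle piece is visible exactly when one of its points lies strictly below $\ell$. Indeed, if there is such a point, the parallel to $\ell$ through it satisfies (3). Conversely, a line as in (3) passes strictly below both touching points, and hence strictly below $\ell$ between them. Given $\ell$, the test is one more minimization of a convex function.

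To find $\ell$, look for the first edge of the first chain whose line does not pass strictly below the third chain. To the right of the first chain, the lines of its successive edges have nondecreasing heights. So bisection applies, with one minimization per test.

Let $U$ be the left end of this edge, or the last vertex of the chain if there is no such edge. Let $\sigma$ be the least slope from $U$ to a vertex of the third chain; this tangent is again found by bisection. The edge entering $U$, if any, has slope less than $\sigma$. The edge leaving $U$, if any, has slope at least $\sigma$. Thus $\ell$ is the line through $U$ with slope $\sigma$. In all, E3 takes $O(\log^2m)$ evaluations.

(c) Every cluster has a weighted median among its own values, so we may take the set of values of the units for $F$. The number $q_{ij}(L)$ is determined by the tables $W$ and $Y$ together with the sums of $w(X_t)$ and $w(X_t)X_t$ over those $t$ with $i<t\le j$ and $X_t\le L$.

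For each $j$, keep a balanced tree over $F$ with the subtree sums of these two quantities for $X_1,\dots,X_j$. Successive trees share all nodes outside one path. They are built in time $O(n\log n)$, after which an evaluation takes time $O(\log n)$.

In `update(I,J)` we now use one-point pieces, one for each distinct value of a unit in $(\min I,\max J]$. Sorting them and finding their owners in the envelope takes time $O((|I|+|J|)\log n)$. Every cluster $(i,j]$ with $i\in I$ and $j\in J$ has a median among these points, so the minimum of $V_j$ over them is still (2).

On such pieces E1 and E3 need at most three evaluations. By (b), each of the $O(n\log n)$ operations E2 in a step, and each value $p(0,j)$, needs $O(\log n)$ evaluations. A step thus uses $O(n\log^2n)$ evaluations and time $O(n\log^3n)$. □

## 5. Units in Higher Dimensions

For vectors we keep the halving and implement `update` by the standard technique of lifting to half-spaces. We use the following bound on ray shooting.

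**LEMMA 5** [5]. *Fix $r\ge2$. Suppose we are given at most $N$ closed half-spaces of $\mathbb R^r$, a point in the interior of their intersection, and at most $N$ rays starting in the intersection. The first bounding hyperplane crossed by each ray can be found in total time $N^{2-2/(\lfloor r/2\rfloor+1)}\log^{O(1)}N$.*

**THEOREM 3.** *Fix $D$, let the units be vectors in $\mathbb R^D$, and let $d$ be the squared Euclidean distance. For the Ward criterion, for $SS$, and for $S\bar S$, with any ordering, $(K_k,P)$ can be solved in time*

$$
k\,n^{2-2/\lfloor (D+5)/2\rfloor}\log^{O(1)}n .
$$

*Hence so can $(P_k,P)$ whenever it has a convex solution. If $d$ is pyramidal for the ordering, the same bound holds for $(P_k,SM)$.*

The exponent of $n$ is $4/3$ in the plane and $3/2$ in dimensions three and four.

PROOF. We use the recursion of Theorem 1 without envelopes. For each criterion we rewrite the inequality

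$$
z\le f(i)+p(i,j) \tag{5}
$$

as $\pi_j(z)\in H_i$. Here $H_i$ is a half-space depending only on $i$ and $f(i)$, and $\pi_j$ is an affine function of $z$ depending only on $j$. In each formula below, $\pi_j(z)$ is the second vector of the scalar product.

*Case 1: Ward and $S\bar S$.* Formula (4) holds in every dimension. The error $\bar S$ is twice the Ward error, so these two criteria have the same solutions. Put $a_i=f(i)-Z_i$ and $y=z-Z_j$. Multiplying (5) by $W_j-W_i>0$ turns it into

$$
\bigl\langle(2Y_i,\;a_i,\;W_i,\;-1),\ (Y_j,\;W_j,\;y,\;yW_j+\|Y_j\|^2)\bigr\rangle\ \ge\ a_iW_i+\|Y_i\|^2 .
$$

*Case 2: $SS$.* Here $p(i,j)=2(W_j-W_i)(Z_j-Z_i)-2\|Y_j-Y_i\|^2$. With $b_i=2W_iZ_i-2\|Y_i\|^2$, inequality (5) becomes

$$
\bigl\langle(4Y_i,\;-2Z_i,\;-2W_i,\;-1),\ (Y_j,\;W_j,\;Z_j,\;z-b_j)\bigr\rangle\ \ge\ -f(i)-b_i .
$$

*Case 3: $SM$.* For pyramidal $d$, the problem $(P_k,SM)$ has a convex solution [2, Theorem 1], and $p(i,j)=\|X_j-X_{i+1}\|^2$ [2, Lemma 1]. Inequality (5) becomes

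$$
\bigl\langle(-2X_{i+1},\;-1),\ (X_j,\;z-\|X_j\|^2)\bigr\rangle\ \ge\ -f(i)-\|X_{i+1}\|^2 .
$$

In all cases the dimension is at most $D+3$. Since $p\ge0$, the number $z_0=\min_{i\in I}f(i)-1$ satisfies (5) strictly for all $i\in I$ and $j\in J$. So $\pi_j(z_0)$ is interior to $\bigcap_{i\in I}H_i$. As $z$ grows from $z_0$, the point $\pi_j(z)$ leaves $H_i$ at $z=f(i)+p(i,j)$. The first hyperplane crossed therefore gives a minimizing index.

By Lemma 5, `update` on $N$ indices takes time $N^\gamma\log^{O(1)}N$, where $\gamma=2-2/\lfloor(D+5)/2\rfloor$. As $\gamma>1$, the sum over the recursion is $n^\gamma\log^{O(1)}n$ per step. □

The next reduction explains the restriction on the dimension. *Orthogonal Vectors* asks whether $\langle u_i,v_j\rangle=0$ for some $i$ and $j$, given $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^h$. An algorithm with time $N^{2-\delta}h^{O(1)}$, $\delta>0$, would refute the strong exponential time hypothesis [20].

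**THEOREM 4.** *Suppose that, for some $0<\delta<1$, the problem $(K_3,P)$ with the weighted Ward criterion can be solved in time $n^{2-\delta}D^{O(1)}$. Then Orthogonal Vectors can be solved in time $N^{2-\delta}h^{O(1)}$.*

PROOF. Replace $u_i$ by $(u_i,\mathbf 1-u_i,\mathbf 0)$ and $v_j$ by $(v_j,\mathbf 0,\mathbf 1-v_j)$. The products $\langle u_i,v_j\rangle$ are unchanged, and all squared norms equal $h$. Put

$$
n=2N+1,\qquad H=17hN,\qquad \varepsilon=\frac1{4HN},\qquad \eta=(2N-2)\varepsilon<\frac1{2H}.
$$

The units lie in $\mathbb R^{3h+1}$. The units $X_1$, $X_{N+1}$, and $X_n$ have weight $1$ and last coordinates $-H$, $H$, and $-H$. All others have weight $\varepsilon$ and last coordinate $0$. Choose the first $3h$ coordinates so that, in these coordinates, the sums $Y_1,\dots,Y_n$ are

$$
u_1,\dots,u_N,\ v_1,\dots,v_N,\ \mathbf 0 .
$$

By (4), the clustering $\{(0,i],(i,j],(j,n]\}$ has error $Z_n-\Delta$, where $\Delta$ is the sum of the three fractions in (4).

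If $j\le N$ or $i>N$, the last coordinate contributes at most $H^2$ to $\Delta$. The other coordinates contribute at most $2h+2h/\varepsilon\le16hHN<H^2$. Thus $\Delta<2H^2$.

If $i\le N<j$, the clusters have weights $1+\eta_t$, $t=1,2,3$, where $\eta_t\ge0$ and $\sum\eta_t=\eta$. We use

$$
1-\eta_t\le\frac1{1+\eta_t}\le1-\eta_t+\eta_t^2 .
$$

The last coordinate contributes between $H^2(3-\eta)$ and $H^2(3-\eta)+\frac14$. The other coordinates contribute $4h-2\langle u_i,v_{j-N}\rangle$, decreased by at most $4h\eta<\frac14$. Hence $\Delta>2H^2$, and $\Delta$ differs by at most $\frac14$ from

$$
H^2(3-\eta)+4h-2\langle u_i,v_{j-N}\rangle .
$$

The scalar products are integers, so an optimal clustering identifies a pair with the least one. □

## 6. Conclusion

When the dissimilarity is a convex function of a real representative, a step of Fisher's recurrence needs only $O(n\log^2n)$ elementary operations, whatever the ordering of the units. For real units and the Ward criterion, this lowers the bound $O(kn^3)$ of [2], and the standard bound $O(kn^2)$, to $O(kn\log^2n)$. In every fixed dimension the dependence on $n$ becomes subquadratic.

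We have not enlarged the class of problems known to have a convex solution, and we claim no improvement for arbitrary dissimilarities. We do not know whether the factor $k$ can be removed without the Monge inequality, or whether nearly linear time per step is possible for the Ward criterion in the plane.
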